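# A Note on Hölder Continuous Monotone Operators: The Critical Exponent $2+2\delta$ for $1/2<\delta<1$

Claude

*Autonomous unpublished manuscript*

Let $B$ be a real Banach space, and let an operator

$$F:B\to B^*$$

be given. We write $(y,x)$ for the value of $y\in B^*$ at $x\in B$, and put $D_r=\{x:\|x\|\le r\}$. For $0<\delta\le1$ and $q\ge2$, call $F$ an operator of *class* $(\delta,q)$ if for every $r>0$ there are positive numbers $M(r)$, $m(r)$ such that

$$\|F(x)-F(y)\|\le M(r)\|x-y\|^\delta, \tag{1}$$

$$(F(x)-F(y),x-y)\ge m(r)\|x-y\|^q \tag{2}$$

for all $x,y\in D_r$. Call $F$ *coercive* if $(F(x),x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

Conditions of this kind underlie the approximate solution of $F(x)=0$, since by (2) every bounded sequence with $F(x_n)\to0$ converges. Diviš [5], extending work of Vajnberg on the case $\delta=1$, produced such a sequence by steepest descent, under hypotheses which include that $B$ is reflexive and $F$ is a gradient. Either of these two assumptions alone makes a coercive operator of class $(\delta,q)$ surjective. For reflexive $B$ this follows from the theorem of Browder [3] and Minty [10], which applies to all continuous coercive monotone operators. If $F$ is a gradient, its potential is uniformly convex on a ball, and then $B$ is even superreflexive [2].

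Here we drop both assumptions, and find that solvability depends on the two exponents jointly. For $1/2<\delta<1$ we obtain the exact answer. If $q<2+2\delta$, then (1) and (2) force $B$ to be superreflexive. If $q\ge2+2\delta$, there is a coercive operator of class $(\delta,q)$ with $\inf\|F(x)\|>0$, so that no method can make the residuals tend to zero.

Surjectivity of uniformly monotone operators in Hilbert space is discussed in [9]. Gossez [6] found a coercive maximal monotone operator with nondense range in a nonreflexive space, and further pathological examples are given in [1]. Those constructions start from linear operators and do not give estimates of the form (1), (2).

Two auxiliary results will be needed. The first is due to James [7].

**PROPOSITION 1.** *If $B$ is not superreflexive, then for every $n$ there are $x_1,\dots,x_n\in D_1$ such that, for all real $\alpha_i$,*

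$$\Big\|\sum_i\alpha_ix_i\Big\|\ge\frac12\max_j\Big|\sum_{i\ge j}\alpha_i\Big|.$$

The second concerns the spaces which will carry our examples. Let $\mathcal P$ consist of the Lipschitz functions $u:\mathbb R\to\mathbb R$ which vanish near $-\infty$ and are constant near $+\infty$. Let $V_s(u)$ be the supremum of $\sum|u(t_{i+1})-u(t_i)|^s$ over finite increasing sequences $(t_i)$. For $b\ge0$ and $1<r<\infty$ put

$$E(b,u)=\inf\{V_1(v):v\in\mathcal P,\ \|u-v\|_\infty\le b\},\qquad \|u\|_r^r=\int_0^\infty b^{r-2}E(b,u)\,db. \tag{3}$$

The function $E$ is subadditive and positively homogeneous in the pair $(b,u)$. Hence $\|u\|_r^r$ is convex, even and homogeneous of degree $r$. Moreover $\|u\|_\infty-b\le E(b,u)\le V_1(u)$, and $E(b,u)=0$ for $b\ge\|u\|_\infty$. Thus $\|\cdot\|_r$ is a norm, and

$$C^{-1}\|u\|_\infty^r\le\|u\|_r^r\le C\|u\|_\infty^{r-1}V_1(u)\le CV_1(u)^r. \tag{4}$$

The completion $X_r$ of $\mathcal P$ is separable by (4). It is a version on the line of the real interpolation spaces studied by Pisier and Xu [12]. The next estimates are of a standard type in interpolation theory.

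**PROPOSITION 2.** (i) *If $1/r+1/r'=1$ and $u,v\in\mathcal P$, then*

$$\Big|\int u\,dv\Big|\le C\|u\|_r\|v\|_{r'}. \tag{5}$$

(ii) *Let $1<r<s$, $\theta=(r-1)/(s-1)$, $\alpha>1$ and $A_k=\alpha^k$ for $k\in\mathbb Z$. For any finite family $g_k\in\mathcal P$,*

$$\Big\|\sum_kg_k\Big\|_r^r\le C\Big(\sum_kA_k^{r-1}V_1(g_k)\Big)^{1-\theta}\Big(\sum_kA_k^{r-s}V_s(g_k)\Big)^{\theta}. \tag{6}$$

*The constants depend only on $r$, $s$, $\alpha$.*

To prove (i), let both norms equal $1$. For $j\in\mathbb Z$ choose $u^j\in\mathcal P$ with $\|u-u^j\|_\infty\le2^j$ and $V_1(u^j)\le2E(2^j,u)$. Put $u_j=u^j-u^{j+1}$, and define $v_i$ likewise. The partial sums of $\sum u_j$ and $\sum v_i$ have bounded variations and converge uniformly to $u$ and $v$. It therefore suffices to sum the bounds

$$\Big|\int u_j\,dv_i\Big|\le C\min\{2^iE(2^j,u),\ 2^jE(2^i,v)\},$$

the first of which comes from integration by parts. Use the first when $i\le(r-1)j$ and the second otherwise. The total is at most $C\sum_j2^{(r-1)j}E(2^j,u)+C\sum_i2^{(r'-1)i}E(2^i,v)\le C$.

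For (ii), interpolate a function $g\in\mathcal P$ linearly between the successive times at which it has changed by $b/2$. This shows that $E(b,g)\le Cb^{1-s}V_s(g)$. Fix $\tau>0$ and $0<\eta<(s-r)/(s-1)$. Given $b>0$, put $b_k=(1-\alpha^{-\eta})\,b\,(\tau A_k/b)^\eta$ if $\tau A_k\le b$, and $b_k=0$ otherwise. Then $\sum b_k\le b$, so $E(b,\sum g_k)\le\sum E(b_k,g_k)$. Integration gives

$$\Big\|\sum g_k\Big\|_r^r\le C\sum_k\big[(\tau A_k)^{r-1}V_1(g_k)+(\tau A_k)^{r-s}V_s(g_k)\big].$$

Minimizing over $\tau$ yields (6).

*Remark 1.* We shall also use Moreau's sweeping process [11]; see also [8]. Let $K$ be a compact convex subset of a Euclidean space with $0\in K$, let $e$ be a vector, and let $u\in\mathcal P$. There is exactly one Lipschitz path $\xi$, vanishing near $-\infty$, such that

$$z(t)=u(t)e-\xi(t)\in K\ \text{ for all }t,\qquad \dot\xi(t)\text{ lies in the normal cone to }K\text{ at }z(t)\text{ a.e.} \tag{7}$$

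It satisfies $|\dot\xi|\le|e|\,|\dot u|$ a.e.

We come to the main statements.

**THEOREM 1.** *Assume:*

(i) *$B$ is not superreflexive.*

(ii) *$\omega$ and $\mathfrak S$ are continuous strictly increasing functions on $[0,+\infty)$ which vanish at $0$.*

(iii) *$F:D_1\to B^*$ satisfies, for $x,y\in D_1$,*

$$\|F(x)-F(y)\|\le\omega(\|x-y\|),\qquad (F(x)-F(y),x-y)\ge\mathfrak S(\|x-y\|). \tag{8}$$

*Then there is a constant $C$ such that, for all sufficiently small $t>0$,*

$$\mathfrak S(t)\le C\,(t\,\omega(t))^2. \tag{9}$$

**THEOREM 2.** *Let $1/2<\delta<1$, $p=1+1/\delta$, $q=2+2\delta$ and $B=X_p$. There are an operator $F:B\to B^*$ and constants $c,C>0$ such that, for all distinct $x,y\in B$,*

$$\|F(x)-F(y)\|\le C(\|x\|+\|y\|)^{p-1-\delta}\|x-y\|^\delta, \tag{10}$$

$$(F(x)-F(y),x-y)\ge c(\|x\|+\|y\|)^{p-q}\|x-y\|^q, \tag{11}$$

*and $\inf_{x\in B}\|F(x)\|>0$. In particular, $F$ is coercive and of class $(\delta,2+2\delta)$, and $B$ is not reflexive.*

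**COROLLARY.** *For $1/2<\delta<1$ and $q\ge2$ the following are equivalent.*

(i) *$q<2+2\delta$.*

(ii) *Every real Banach space which carries an operator of class $(\delta,q)$ is superreflexive.*

(iii) *For every real Banach space $B$, every coercive operator of class $(\delta,q)$ maps $B$ bijectively onto $B^*$.*

Indeed, (i) implies (ii) by Theorem 1, and (ii) implies (iii) by the Browder–Minty theorem. Since the class $(\delta,q)$ grows with $q$, Theorem 2 shows that (iii) implies (i).

*Remark 2.* In any nonzero space, (8) gives $\mathfrak S(t)\le t\omega(t)$ for small $t$. By Theorem 1 this bound is squared outside superreflexive spaces, and by Theorem 2 the square is attained for $\omega(t)=Ct^\delta$, $1/2<\delta<1$. In [5] a single modulus of monotonicity is assumed on the whole space, although the convergence proof uses it only on a ball. Theorem 1 covers that hypothesis as well. In Theorem 2 the constant $m(r)$ does depend on $r$.

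The first proof uses Ramsey's theorem in the manner of Brunel and Sucheston [4]. The second starts from the Prandtl–Ishlinskii operator of hysteresis theory, whose monotonicity is classical [8]. That operator corresponds to (7) with $K$ a box. We bend the faces of the box so as to couple the different scales. This gives (11), and the main work is to prove (10) in the presence of the coupling.

*Proof of Theorem 1.* We reduce (8) to two inequalities for a function $G$ of one real variable.

Let $\mathcal L$ be the countable set of continuous piecewise linear functions on $[0,1]$ whose graphs have finitely many vertices, all rational. Let $\mathcal H\subset\mathcal L$ be the group of increasing bijections of $[0,1]$ in $\mathcal L$. Derivatives are taken from the left. For an integer $L\ge2$, let $\Phi_L$ be the set of integers $\prod\ell^{e_\ell}$, where $\ell$ runs over the primes up to $L$ and $L\le e_\ell<2L$. Put

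$$\mu_L(t)=\frac1{|\Phi_L|}\sum_{N\in\Phi_L,\ Nt\in\mathbb Z}\frac1N,\qquad 0<t\le1.$$

This is a probability measure with finite support $S_L$, and $\mu_L(I)\to|I|$ for every interval $I\subset[0,1]$. For each $\varphi\in\mathcal H$,

$$\sum_t|\mu_L(\varphi(t))-\varphi'(t)\mu_L(t)|\to0\qquad(L\to\infty). \tag{12}$$

To see this, take a piece on which $\varphi(t)=\alpha t+\beta$. For large $L$, both $N\alpha$ and $N\beta$ are integers for all $N\in\Phi_L$. On this piece, $\mu_L(\varphi(t))/\alpha$ is then given by the formula for $\mu_L(t)$ with $\alpha\Phi_L$ in place of $\Phi_L$. The piece thus contributes at most $\alpha|\alpha\Phi_L\,\triangle\,\Phi_L|/|\Phi_L|=O(1/L)$.

Enumerate $\mathcal L$, and let $\mathcal L_L$ consist of its first $L$ members. Let $T_L$ be the union of $S_L$ and the sets $\varphi^{-1}(S_L)$, $\varphi\in\mathcal H\cap\mathcal L_L$. Take $x_1,\dots,x_n$ from Proposition 1. To each strictly increasing map $\iota:S_L\to\{1,\dots,n\}$ attach the numbers

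$$\Big(F\Big(\sum_s\mu_L(s)x_{\iota(s)}\Big),x_{\iota(t)}\Big)\quad(t\in S_L),\qquad \Big\|\sum_sh'(s)\mu_L(s)x_{\iota(s)}\Big\|\quad(h\in\mathcal L_L).$$

They are bounded independently of $n$. For $n$ large, Ramsey's theorem gives a set of $|T_L|$ indices such that each of these numbers varies by at most $1/L$ over the maps $\iota$ into that set. Denote the corresponding vectors, in their original order, by $e_t$, $t\in T_L$. Put

$$A_Lh=\sum_{t\in S_L}h'(t)\mu_L(t)e_t,\qquad y_L(\varphi)=\sum_{s\in S_L}\mu_L(s)e_{\varphi^{-1}(s)}\in D_1.$$

By (12), for fixed $h\in\mathcal L$ and $\varphi\in\mathcal H$,

$$A_L(h\circ\varphi)-\sum_sh'(s)\mu_L(s)e_{\varphi^{-1}(s)}\to0. \tag{13}$$

In particular, $A_L\varphi-y_L(\varphi)\to0$.

Pass to a subsequence along which $|h|_0=\lim\|A_Lh\|$ exists for all $h\in\mathcal L$, and the measures $(F(y_L(\mathrm{id})),e_t)\mu_L(t)$ converge weakly. Their limit is $G(t)\,dt$ with $G$ bounded. By (13) and the choice of the $e_t$,

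$$|h\circ\varphi|_0=|h|_0,\qquad \lim\,(F(y_L(\varphi)),A_L(h\circ\varphi))=\int G\,dh=\int(G\circ\varphi)\,d(h\circ\varphi).$$

Also $\frac12\|h\|_\infty\le|h|_0\le\int|h'|$ whenever $h(1)=0$, by Proposition 1.

Let $h,g\in\mathcal L$ be supported in $J=[1/3,2/3]$, with $h'>-1$. Applying (8) to $y_L(\mathrm{id}+h)$ and $y_L(\mathrm{id})$, we get in the limit

$$\int[G(t+h(t))-G(t)]\,h'(t)\,dt\ge\mathfrak S(|h|_0), \tag{14}$$

$$\Big|\int[G(t+h(t))-G(t)]\,g'(t)\,dt\Big|\le\omega(|h|_0)\,|g|_0. \tag{15}$$

Translation of $h$ and $g$ by a rational $\tau$ with $|\tau|<1/3$ is composition with a member of $\mathcal H$, so it preserves the right sides. Hence (14) and (15) hold with $G(\cdot+\tau)$ in place of $G$, and by continuity they do so for irrational $\tau$ too. Averaging over $\tau$ with a mollifier, we may assume that $G$ is smooth on $J$. By approximation, $|\cdot|_0$ and both inequalities then extend to smooth $h,g$ supported in $J$ with $h'>-1$.

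Put $\Psi(t,y)=\int_0^y[G(t+v)-G(t)]\,dv$. The integrand in (14) equals $\frac d{dt}\Psi(t,h(t))-(\partial_t\Psi)(t,h(t))$, and $|\partial_t\Psi(t,y)|\le Cy^2$. Therefore

$$\mathfrak S(|h|_0)\le C\int h^2\,dt. \tag{16}$$

By (14), $G$ is not constant on $J$. Choose a smooth $\chi$ supported in $J$ with $|\chi|\le1/2$ and $\int G'\chi^2\ne0$. For small $\eta>0$ take

$$h(t)=\eta\chi(t)\sin(t/\eta),\qquad g(t)=\eta\chi(t)\cos(t/\eta),\qquad t_\eta=\max\{|h|_0,|g|_0\}.$$

Both derivatives exceed $-1$, so (16) gives $\mathfrak S(t_\eta)\le C\eta^2$. The integral in (15) equals $-\frac\eta2\int G'\chi^2+o(\eta)$, so $t_\eta\omega(t_\eta)\ge c\eta$ for some $c>0$. Given a small $t>0$, choose $\eta=t\omega(t)/c$. Then $t\le t_\eta$, and $\mathfrak S(t)\le C\eta^2$, which is (9). ∎

*Remark 3.* The exponent $2+2\delta$ cannot be attained in a nonreflexive space when $\delta<1/2$. Indeed, (16), applied to a bump of height $2t$ and width $10t$, gives $\mathfrak S(t)\le Ct^3$. So $q<3$ forces superreflexivity. On the other hand, Theorem 2 with an exponent slightly above $1/2$ supplies coercive operators of class $(\delta,q)$ without zeros whenever $\delta\le1/2$ and $q>3$. The cases $q=3$, $\delta\le1/2$ and $q\ge4$, $\delta=1$ are not decided here.

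*Proof of Theorem 2.* We have $2<p<3$ and $p'=1+\delta$. We construct operators $F_n:\mathcal P\to B^*$ and pass to a limit. The construction contains a parameter $0<\epsilon\le1/72$, which is taken small in terms of $p$ and is fixed in step (d). Constants $C$ depend only on $p$; in particular, before $\epsilon$ is fixed they do not depend on it. The symbol $o(1)$ refers to $n\to\infty$ with the input functions held fixed.

(a) *The operators $F_n$.* Indices $j,k$ run from $-n$ to $n$. Put

$$a_k=2^k,\qquad m_k=a_k^{p-2},\qquad c_i=2^{-10|i|}\quad(i\in\mathbb Z).$$

Give $\mathbb R^{2n+1}$ the scalar product $\langle z,\tilde z\rangle=\sum m_kz_k\tilde z_k$. Let $w_k=z_{k+1}-z_k$ for $-n\le k<n$, and $w_n=0$. Define

$$\rho_j=a_j\Big(1-\epsilon\sum_kc_{k-j}\frac{w_k^2}{a_k^2}\Big),\qquad s_j^\pm=\rho_j\mp z_j,\qquad K=\{z:s_j^\pm\ge0\text{ for all }j\text{ and both signs}\}.$$

The $s_j^\pm$ are concave and equal $a_j$ at $z=0$. Thus $K$ is a compact convex neighborhood of $0$, and on $K$

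$$|z_j|\le a_j,\qquad |w_j|\le3a_j,\qquad \tfrac34a_j\le\rho_j\le a_j. \tag{17}$$

For $u\in\mathcal P$ let $\xi,z$ solve (7) with $e=(1,\dots,1)$. Then $w_k,\rho_j,s_j^\pm$ become functions of $t$, and $w_k=\xi_k-\xi_{k+1}$ for $k<n$. Set

$$W=\sum_km_k\xi_k,\qquad (F_n(u),v)=\int v\,dW\quad(v\in\mathcal P).$$

By (5), $F_n(u)\in B^*$. Clearly $F_n(0)=0$.

By the Kuhn–Tucker theorem there are multipliers $\dot\lambda_j^\pm(t)\ge0$, vanishing unless $s_j^\pm(t)=0$, such that

$$m_k\dot\xi_k=-\sum_{j,\pm}m_j\dot\lambda_j^\pm\,\frac{\partial s_j^\pm}{\partial z_k}\quad\text{a.e.} \tag{18}$$

We choose them measurably, for instance of least norm. Concavity of the $s_j^\pm$ gives $\sum m_ja_j\dot\lambda_j^\pm\le\langle\dot\xi,z\rangle$, so the multipliers have nondecreasing primitives $\lambda_j^\pm\in\mathcal P$. Put

$$\lambda_j=\lambda_j^++\lambda_j^-,\qquad Y_j=\lambda_j^+-\lambda_j^-,\qquad \nu_k=a_k^{-p}\sum_jc_{k-j}a_j^{p-1}\lambda_j,\qquad Q_k(t)=\int_{-\infty}^tw_k\,d\nu_k.$$

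With $Q_{-n-1}=w_{-n-1}=0$, equation (18) reads

$$\xi_k=Y_k+R_k,\qquad R_k=2\epsilon(2^{2-p}Q_{k-1}-Q_k). \tag{19}$$

The definition of $\nu_k$ shows that

$$\dot\lambda_k\le a_k\dot\nu_k,\qquad \dot\nu_j\le2^{13|k-j|}\dot\nu_k. \tag{20}$$

Hence, by (17) and (19), there is an absolute constant $C_0\ge1$ with

$$|\dot R_k|\le C_0\epsilon a_k\dot\nu_k,\qquad |\dot\xi_k|+|\dot w_k|+|\dot w_{k-1}|\le C_0a_k\dot\nu_k. \tag{21}$$

(b) *A bound for the multipliers.* Let $v\in\mathcal P$ and $\|u-v\|_\infty\le a_k/4$. By (17), $|v-\xi_k|\le\frac54a_k$ and $(v-\xi_k)\dot Y_k\ge\frac12a_k\dot\lambda_k$. Thus

$$0\le\int(v-\xi_k)(\dot v-\dot R_k-\dot Y_k)\,dt\le\tfrac54a_k\big(V_1(v)+V_1(R_k)\big)-\tfrac12a_k\lambda_k(\infty).$$

Writing $l_k=a_k^{p-1}\lambda_k(\infty)$ and using (21), we find

$$l_k\le\tfrac52a_k^{p-1}E(a_k/4,u)+C\epsilon\sum_jc_{k-j}l_j.$$

Sum over $k$, first with weight $1$ and then with weight $a_k^{-1}$. For small $\epsilon$ the last term is absorbed in both cases. The first sum gives $\sum l_k\le C\|u\|_p^p$. The second gives $\sum l_k/a_k\le C\sum a_k^{p-2}E(a_k/4,u)$, which is bounded in $n$ because $p>2$. Consequently

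$$\sum_ka_k^p\nu_k(\infty)\le C\|u\|_p^p,\qquad a_{-n}^p\nu_{-n}(\infty)=o(1). \tag{22}$$

Let $\bar m_k=\sum_{j\le k}m_j\le Cm_k$. Telescoping gives

$$u=\sum_kw_k+z_{-n}+\xi_n,\qquad W=\sum_k\bar m_kw_k+\bar m_n\xi_n. \tag{23}$$

The end terms are negligible. Indeed, (4), (21) and (22) give

$$\|z_{-n}\|_p^p\le Ca_{-n}^{p-1}\big(V_1(u)+V_1(\xi_{-n})\big)=o(1),\qquad V_1(\xi_n)\le V_1(\bar m_n\xi_n)\le Ca_n^{-1}\|u\|_p^p=o(1). \tag{24}$$

(c) *Monotonicity.* Take a second input $\tilde u\ne u$, and mark its associated quantities with a tilde. Write $\Delta f=f-\tilde f$ for any such quantity, and put

$$h=u-\tilde u,\qquad \Lambda=\|u\|_p^p+\|\tilde u\|_p^p,\qquad \Gamma=(F_n(u)-F_n(\tilde u),h).$$

Let $\sigma_k$ be the measure $d\nu_k+d\tilde\nu_k$. For an interval $I$ define

$$\beta_k(I)=m_k\sum_\pm\int_I|\Delta s_k^\pm|\,d(\lambda_k^\pm+\tilde\lambda_k^\pm),\qquad \gamma_k(I)=m_k\int_I(\Delta w_k)^2\,d\sigma_k.$$

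We omit $I$ when $I=\mathbb R$, and put $\beta=\sum\beta_k$, $\gamma=\sum\gamma_k$.

The functions $s_j^\pm$ are quadratic. So if $s_j^\pm(z)=0$, then

$$-\sum_k\frac{\partial s_j^\pm}{\partial z_k}(z)\,\Delta z_k=s_j^\pm(\tilde z)+\epsilon a_j\sum_kc_{k-j}\frac{(\Delta w_k)^2}{a_k^2},$$

and here $s_j^\pm(\tilde z)=|\Delta s_j^\pm|$. Insert this in (18), and add the same identity with the two inputs interchanged. Since $he=\Delta\xi+\Delta z$, we obtain

$$\Gamma=\int\langle\Delta\dot\xi,\Delta\xi+\Delta z\rangle\,dt=\tfrac12\langle\Delta\xi(\infty),\Delta\xi(\infty)\rangle+\beta+\epsilon\gamma\ge\beta+\epsilon\gamma. \tag{25}$$

Every $g\in\mathcal P$ satisfies $V_3(g)\le12\int g^2|dg|$, because $\int_a^by^2dy\ge(b-a)^3/12$ for $a\le b$. By (21) and (22), therefore,

$$\sum_ka_k^{p-1}V_1(\Delta w_k)\le C\Lambda,\qquad \sum_ka_k^{p-3}V_3(\Delta w_k)\le C\gamma. \tag{26}$$

Apply (6) with $r=p$, $s=3$, $A_k=a_k$ and $g_k=\Delta w_k$, so that $\theta=1/(2\delta)$. In view of (23) and (24), the result is

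$$\|h\|_p^{2+2\delta}\le C\Lambda^{2\delta-1}\gamma+o(1). \tag{27}$$

(d) *The quadratic variation.* We shall prove that

$$\sum_km_kV_2(\Delta w_k)\le C\big(\Gamma+\Lambda^{1-\delta}\|h\|_p^{1+\delta}\big)+o(1). \tag{28}$$

Call a compact interval $I$ *$k$-short* if $\sigma_k(I)\le\kappa$, where $\kappa=1/(16C_0)$. On such an interval the variations of $w_k,w_{k-1},\tilde w_k,\tilde w_{k-1}$ add up to at most $a_k/16$. Define

$$N_k(g)^2=m_k\sup\sum_i(\operatorname{osc}_{I_i}g)^2,\qquad H_k^2=m_k\sup\sum_i\min\{\operatorname{osc}_{I_i}h,\ a_k\sigma_k(I_i)\}^2,$$

where the suprema are over finite families of nonoverlapping $k$-short intervals. Each $N_k$ is a finite seminorm on $\mathcal P$. By (20), a $k$-short interval splits into at most $2^{13|k-j|}$ intervals which are $j$-short. Since $m_k\le2^{|k-j|}m_j$, the Cauchy–Schwarz inequality gives

$$N_k(g)\le2^{7|k-j|}N_j(g). \tag{29}$$

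Put $y_k=\max\{N_k(\Delta Y_k),N_k(\Delta\lambda_k)\}$. Let $\mathbf y,\mathbf w,\mathbf r,\boldsymbol\rho,\mathbf H$ be the $\ell_2$ norms of the respective sequences

$$y_k,\qquad N_k(\Delta w_k),\qquad N_k(\Delta R_k),\qquad N_k(\Delta\rho_k),\qquad H_k.$$

We derive four inequalities between these numbers. The first is immediate from (19) and (29):

$$\mathbf w\le C(\mathbf y+\mathbf r). \tag{30}$$

For the second, write $d\Delta Q_k=\Delta w_k\,d\tilde\nu_k+w_k\,d\Delta\nu_k$. On a $k$-short interval $I$, apply the Cauchy–Schwarz inequality to the first term and integrate the other by parts. This gives

$$\operatorname{osc}_I\Delta Q_k\le(\gamma_k(I)/m_k)^{1/2}+4a_k\operatorname{osc}_I\Delta\nu_k.$$

Now $a_k\nu_k=\sum_jc_{k-j}(a_j/a_k)^{p-1}\lambda_j$, so (29) yields $N_k(\Delta Q_k)\le\gamma_k^{1/2}+4\sum_j2^{-|k-j|}y_j$. By (19) and (29),

$$\mathbf r\le C\epsilon(\mathbf y+\gamma^{1/2}). \tag{31}$$

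For the third, write $\Delta(w_k^2)=(w_k+\tilde w_k)\Delta w_k$. On a $k$-short interval, (17) and (21) give

$$a_k^{-1}\operatorname{osc}_I\Delta(w_k^2)\le6\operatorname{osc}_I\Delta w_k+C_0\sigma_k(I)\sup_I|\Delta w_k|\le C\operatorname{osc}_I\Delta w_k+C(\gamma_k(I)/m_k)^{1/2}.$$

The definition of $\rho_j$ and (29) now yield $N_j(\Delta\rho_j)\le C\epsilon\sum_k2^{-2|k-j|}\big(N_k(\Delta w_k)+\gamma_k^{1/2}\big)$. Hence

$$\boldsymbol\rho\le C\epsilon(\mathbf w+\gamma^{1/2}). \tag{32}$$

The fourth inequality concerns $\mathbf y$. Let $k>-n$ and let $I$ be $k$-short. Say that an input has an *upper* or a *lower contact* at $t$ if its $s_k^+(t)$ or $s_k^-(t)$, respectively, is zero. By (17), $w_{k-1}\ge a_k/4$ at an upper contact and $w_{k-1}\le-a_k/4$ at a lower one. So neither input has contacts of both kinds in $I$. Note also that, by (20),

$$\operatorname{osc}_I\Delta Y_k\le a_k\sigma_k(I),\qquad \operatorname{osc}_I\Delta\lambda_k\le a_k\sigma_k(I). \tag{33}$$

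Suppose first that one input has an upper contact in $I$ and the other a lower one. Then $|\Delta w_{k-1}|\ge a_k/4$ throughout $I$. By (20), the right sides in (33) are at most $C(\gamma_{k-1}(I)/m_k)^{1/2}$.

Otherwise all contacts in $I$, of either input, have the same sign $\pm$. Then $\Delta\lambda_k\mp\Delta Y_k$ is constant on $I$, and there

$$|d\Delta Y_k|\le d\lambda_k^\pm+d\tilde\lambda_k^\pm,\qquad \pm\Delta s_k^\pm=\Delta Y_k-(h-\Delta R_k\mp\Delta\rho_k).$$

For any two Lipschitz functions $f,g$ on $I$ we have

$$\int_I|f-g|\,|df|\ge\int_{f(I)}\operatorname{dist}(y,g(I))\,dy\ge\tfrac14(\operatorname{osc}_If-\operatorname{osc}_Ig)_+^2.$$

Consequently

$$\operatorname{osc}_I\Delta\lambda_k=\operatorname{osc}_I\Delta Y_k\le\operatorname{osc}_Ih+\operatorname{osc}_I\Delta R_k+\operatorname{osc}_I\Delta\rho_k+2(\beta_k(I)/m_k)^{1/2}.$$

By (33), the term $\operatorname{osc}_Ih$ may be replaced by its minimum with $a_k\sigma_k(I)$.

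For $k=-n$, the bounds (33) still hold, and with (22) they give $y_{-n}^2\le a_{-n}^p\sigma_{-n}(\mathbb R)=o(1)$. Summing squares in all cases, we obtain

$$\mathbf y\le\mathbf H+\mathbf r+\boldsymbol\rho+C(\beta+\gamma)^{1/2}+o(1). \tag{34}$$

Substitute (30)–(32) in (34), and fix $\epsilon$ so small that the coefficient of $\mathbf y$ on the right is at most $1/2$. From now on, (25) gives $\beta+\gamma\le C\Gamma$. Thus

$$\mathbf w^2\le C(\mathbf H^2+\Gamma)+o(1). \tag{35}$$

Next we estimate $\mathbf H$. For a family of intervals in the definition of $H_k$, let $n_k(b)$ be the number of the minima which exceed $b$. Their squares add up to $2\int_0^\infty b\,n_k(b)\,db$. Also

$$b\,n_k(b)\le\min\{a_k\sigma_k(\mathbb R),\ 2E(b/4,h)\},$$

since a function within $b/4$ of $h$ varies by at least $b/2$ on each interval counted. Use the first bound for $b\le\tau a_k$ and the second for $b>\tau a_k$, where $\tau>0$. By (22), and because $p>2$,

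$$\mathbf H^2\le C\tau\Lambda+4\int_0^\infty E(b/4,h)\sum_{k:\,\tau a_k<b}m_k\,db\le C\big(\tau\Lambda+\tau^{2-p}\|h\|_p^p\big).$$

The choice $\tau=(\|h\|_p^p/\Lambda)^\delta$ gives $\mathbf H^2\le C\Lambda^{1-\delta}\|h\|_p^{1+\delta}$.

It remains to pass from short intervals to arbitrary ones. If $[s,t]$ is not $k$-short, choose disjoint subintervals $I\ni s$ and $I'\ni t$, each of $\sigma_k$-measure $\kappa/2$. Then

$$|\Delta w_k(s)|\le\operatorname{osc}_I\Delta w_k+\big(2\gamma_k(I)/(\kappa m_k)\big)^{1/2},$$

and likewise at $t$. Applying this to the intervals of any partition, we get $m_kV_2(\Delta w_k)\le C(N_k(\Delta w_k)^2+\gamma_k)$. Together with (35) and the bound for $\mathbf H$, this proves (28).

(e) *Hölder continuity.* Put $Z=\|\Delta W\|_{p'}$ and $Z_0=\Lambda^{1-\delta}\|h\|_p^\delta$. By (5), $\Gamma\le CZ\|h\|_p$, so the right side of (28) is at most $C\|h\|_p(Z+Z_0)+o(1)$.

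Apply (6) with $r=p'$, $s=2$, $A_k=a_k^{p-1}$ and $g_k=\bar m_k\Delta w_k$, so that $\theta=\delta$. Up to a constant, the two sums in (6) are bounded by the first sum in (26) and by the sum in (28). Using (23) and (24), we arrive at

$$Z^{1+\delta}\le CZ_0(Z+Z_0)^\delta+o(1).$$

By Young's inequality, $Z\le CZ_0+o(1)$. Hence, by (5),

$$\|F_n(u)-F_n(\tilde u)\|\le C\Lambda^{1-\delta}\|h\|_p^\delta+o(1). \tag{36}$$

(f) *The limit operator.* Taking $\tilde u=0$ in (36), we see that the sequence $F_n(u)$ is bounded for each $u\in\mathcal P$. Let $F_\infty(u)$ be its weak* limit along a fixed free ultrafilter. We have

$$p(1-\delta)=p-1-\delta,\qquad p(2\delta-1)=q-p.$$

So (36), (27) and the inequality $\gamma\le C\Gamma$ show that $F_\infty$ satisfies (10) and (11) on $\mathcal P$. It extends by continuity to $B$, with the same estimates and with $F_\infty(0)=0$.

By (4), $\ell(u)=u(+\infty)$ extends to a nonzero element of $B^*$. Define

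$$F(x)=F_\infty(x)-\ell.$$

This operator also satisfies (10) and (11). It is coercive, since $(F(x),x)\ge c\|x\|^p-\|\ell\|\,\|x\|$.

Suppose that $F(x)=0$. Each translation $T$ of the variable $t$ acts on $B$ as a surjective isometry and preserves $\ell$. By uniqueness in (7), $(F_\infty(Tx),Tv)=(F_\infty(x),v)$ for all $v\in B$. Thus $F(Tx)=0$, and (11) gives $Tx=x$.

By (4), $x$ determines a continuous function with limits $0$ at $-\infty$ and $\ell(x)$ at $+\infty$. This function is translation invariant, so $\ell(x)=0$. Then $c\|x\|^p\le(F_\infty(x),x)=\ell(x)=0$, and $x=0$. But $F(0)=-\ell\ne0$. Hence $F$ has no zero.

Finally, suppose that $F(x_i)\to0$. The sequence $x_i$ is bounded by coercivity and Cauchy by (11), and its limit would be a zero of $F$. Therefore $\inf\|F(x)\|>0$. By the Browder–Minty theorem, $B$ is not reflexive. ∎
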